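# How Fast Can the Horizon Grow in Average-Reward Q-Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic horizon Q-learning approaches an average-reward problem by raising its discount factor $\alpha_t$ to one while lowering its learning rate $\theta_t$. Existing guarantees cover a few tuned schedules. We characterize the monotone schedules that learn the optimal bias function on all Markov decision processes (MDPs) with constant optimal gain. For power schedules, the horizon must grow more slowly than $\theta_t^{-1/2}$. The best achievable rate is exactly $T^{-1/5}$, which improves on the known $T^{-1/9}$ and requires no mixing assumption.

We also describe what happens at and beyond the threshold. On weakly communicating MDPs the centered iterates still converge almost surely, but to a solution of the Bellman equation that depends on $\lim\sqrt{\theta_t}/(1-\alpha_t)$, and we identify this solution. On multichain MDPs, crossing the threshold can make the greedy policy suboptimal with probability tending to one. Finally, a fixed linear combination of a few iterates estimates the optimal bias of any finite MDP at a rate arbitrarily close to $T^{-1/2}$.

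## 1 Introduction

The optimal bias function measures the best transient reward available to a policy that is optimal in the long run. It solves the average-reward Bellman equation. When optimal policies have several recurrent classes, that equation has other solutions, which differ from the optimal bias by more than a constant. A small Bellman residual then does not imply an accurate estimate.

Discounting removes this ambiguity, because centered discounted values converge to the optimal bias (Blackwell, 1962). Hordijk and Tijms (1975) showed that value iteration can take this limit as it runs, by increasing the discount factor gradually. Jin et al. (2024) introduced a sampled version, **dynamic horizon Q-learning**, which takes no problem parameter as input. For one schedule, and MDPs with finite mixing time, they bounded its bias estimation error by $\widetilde O(T^{-1/9})$.

Sampling brings in an effect that value iteration does not have. The maximum of noisy estimates is biased upward, by order $\sqrt{\theta_t}$ when actions are tied. This acts as an extra reward, which varies between recurrent classes and is collected over the whole horizon. It can therefore compete with discounting in choosing the solution. We ask:

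> *How fast may the horizon grow relative to the learning rate, and what does the algorithm learn when it grows faster?*

### 1.1 Related Work

**Rates for average-reward Q-learning.** Jiao et al. (2026) improve the gain and policy guarantees of Jin et al. (2024), and Zurek and Chen (2026) study optimal model-free policy learning. For the bias function, Chen et al. (2026) obtain error $\widetilde O(T^{-1/2})$ up to an additive constant. Their reachability assumption makes the Bellman solution unique up to that constant. For weakly communicating MDPs, Kar et al. (2026) bound the Bellman residual of relative value iteration (RVI) Q-learning.

**Several Bellman solutions.** The solution set was described by Schweitzer and Federgruen (1978). RVI Q-learning approaches this set (Wan et al., 2024), and converges to a path-dependent point of it for suitably small steps (Yu et al., 2024). Yu and Heidt (2026) approximate the optimal bias of multichain MDPs, with asymptotic guarantees, given the transition graph. We know of no earlier rate for a model-free estimate of the optimal bias when the solution is not unique.

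**Maximization bias.** At a fixed discount factor, tied actions drive the lower bound of Li et al. (2024), and they produce a steady-state bias of order $\sqrt\theta$ (Zhang et al., 2024; Zhang and Xie, 2026). Our lower bound uses the same device. Our upper bound starts by subtracting averaged noise, as in Bravo and Cominetti (2024).

**Selection problems.** For Hamilton–Jacobi equations, vanishing discount (Davini et al., 2016) and vanishing viscosity (Anantharaman et al., 2005) each select a solution. Theorem 3.4 is an analogue in which discounting and sampling noise vanish together.

### 1.2 Our Contributions

First, we give a necessary and sufficient condition on a monotone schedule for learning the optimal bias. We also show that the best rate over all such schedules is $T^{-1/5}$ (Corollary 3.3).

Second, we identify the limit at and beyond the threshold (Theorem 3.4). It is the least Bellman solution lying above certain levels, one for each optimal recurrent class. These levels are given by growth rates of an explicit diffusion.

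Third, we treat arbitrary finite MDPs. The same threshold decides whether the greedy policy is gain optimal (Theorem 5.1), and extrapolation overcomes the $T^{-1/5}$ barrier (Theorem 5.2).

Our rates hold in expectation. As in the bias bound of Jin et al. (2024), their constants depend on the MDP.

## 2 Problem Setup

Consider a finite MDP with states $\mathcal S$, state-action pairs $\mathcal Z$, transition matrix $P\in\mathbb R^{\mathcal Z\times\mathcal S}$ and rewards $r\in\mathbb R^{\mathcal Z}$. Write $Mq(s)=\max_a q(s,a)$, $\|\cdot\|$ for the maximum norm, and $\operatorname{sp}(x)=\max x-\min x$. Scalars are added to vectors entrywise. Let $J^*\in\mathbb R^{\mathcal S}$ be the optimal gain and put $g=PJ^*$, so that $Mg=J^*$.

**Learning objective.** Let $q^*_\alpha$ be the optimal unscaled $\alpha$-discounted Q-function. For small $\lambda>0$ it has a convergent Laurent expansion (Blackwell, 1962; Puterman, 2014):
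$$q^*_{1-\lambda}=g/\lambda+h_\lambda,\qquad h_\lambda=q^*+\sum_{j\ge1}\lambda^j q^{(j)}. \tag{1}$$
Our target is the optimal bias $q^*$.

### 2.1 Sampling Scheme

At iteration $t$, a generative model returns one successor of every pair, independently across pairs and iterations. We write $P_t$ for the resulting zero-one transition matrix.

### 2.2 Critical Classes

In this subsection the MDP is *weakly communicating*: its states form one closed communicating class together with states that are transient under every policy. Then $J^*$ is constant, and $q^*$ belongs to
$$\mathcal Q=\{q: J^*+q=r+PMq\}.$$
Put $v^*=Mq^*$ and $\mathcal V=\{v: J^*+v(s)\ge (r+Pv)(s,a)\text{ for all }(s,a)\}$.

Call a stationary state-action distribution $\mu$ *optimal* if $\mu r=J^*$, and let $K$ be the union of the supports of all optimal $\mu$. Some optimal $\mu$ has support exactly $K$. The policy it induces splits $K$ into closed communicating pieces $K_1,\dots,K_m$, on disjoint sets of states $S_1,\dots,S_m$. These are the *critical classes*. Call $v\in\mathcal V$ *strict* if its defining inequality is strict outside $K$.

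The following facts are classical. A short proof is in Appendix B.1.

**Lemma 2.1.**

(a) *Every $v\in\mathcal V$ attains equality on $K$, and $v-v^*$ equals a constant $y_i(v)$ on $S_i$. A strict $v$ exists.*

(b) *If $q\in\mathcal Q$ and $w\in\mathcal V$, then $Mq\in\mathcal V$ and $Mq-w\le\max_i\,(y_i(Mq)-y_i(w))$.*

(c) *If $c\in[-\infty,\infty)^m$ has a finite entry, there is a least $q\in\mathcal Q$ with $y(Mq)\ge c$. We denote it by $\mathsf L(c)$.*

## 3 Algorithm and Main Results

### 3.1 Recap: Dynamic Horizon Q-Learning

Algorithm 2 of Jin et al. (2024) starts from $q_0=0$ and sets
$$q_t=(1-\theta_t)q_{t-1}+\theta_t\,(r+\alpha_tP_tMq_{t-1}). \tag{2}$$
Write $\lambda_t=1-\alpha_t$. A schedule is *admissible* if $\theta_t\in(0,1]$ and $\lambda_t\in(0,1)$ are eventually nonincreasing, both tend to zero, and $\sum_t\theta_t=\infty$.

For a scalar sequence $x$, define
$$\Pi_{u,t}=\prod_{k=u+1}^t(1-\theta_k\lambda_k),\qquad \langle x\rangle_t=\sum_{k=1}^t\theta_k\Pi_{k,t}\,x_k .$$
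Our results are stated through three quantities that depend only on the schedule:
$$\ell_t=\langle1\rangle_t,\qquad E_t=\langle\lambda^2\rangle_t,\qquad D_t=\langle\sqrt\theta\rangle_t .$$
Adding $c$ to all rewards adds exactly $c\ell_t$ to $q_t$. We therefore center the iterates with $\ell_t$, in place of the $1/\lambda_t$ used by Jin et al. (2024). The quantity $E_t$ measures the error from discounting, and $D_t$ measures accumulated maximization bias.

### 3.2 Theory for Estimating the Bias Function

Let $\bar D_t=D_t$ if $J^*$ is constant, and $\bar D_t=D_t\sqrt{\log t}$ otherwise.

**Theorem 3.1.** *Fix any finite MDP and any admissible schedule with $\bar D_t\to0$. There is a constant $C$ such that, for all $t\ge2$,*
$$\mathbb E\|q_t-\ell_tg-q^*\|\le C(E_t+\bar D_t).$$

**Theorem 3.2.** *There is a five-state, two-action MDP with $J^*=0$ on which every admissible schedule satisfies, for some $c>0$ and all large $t$,*
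$$\mathbb E\operatorname{sp}(q_t-q^*)\ge c(\lambda_t+D_t).$$

**Corollary 3.3.**

(a) *An admissible schedule achieves $\mathbb E\|q_t-\ell_tg-q^*\|\to0$ on every MDP with constant optimal gain if and only if*
$$D_t=\sum_{k=1}^t\theta_k^{3/2}\prod_{j=k+1}^t\big(1-\theta_j(1-\alpha_j)\big)\longrightarrow0 .$$

(b) *The schedule $\theta_t=(t+1)^{-4/5}$, $\lambda_t=(t+1)^{-1/5}$ has error $O(t^{-1/5})$ on each such MDP, and $O(t^{-1/5}\sqrt{\log t})$ on every finite MDP.*

(c) *No admissible schedule has error $o(t^{-1/5})$ on the MDP of Theorem 3.2, even in span. In maximum norm, no admissible schedule has error $o(t^{-1/5})$ on all MDPs with finite mixing time.*

The proofs are in Appendix A. As an illustration, consider the *power schedules* $\lambda_t=(t+1)^{-a}$, $\theta_t=(t+1)^{-b}$, with $a>0$ and $0<b\le1$. If $a+b>1$, then $D_t$ stays away from zero. If $a+b\le1$, then $E_t\asymp t^{-a}$ and $D_t\asymp t^{a-b/2}$. The schedules that work are thus exactly those with $2a<b\le1-a$, and their worst-case exponent is $\min\{a,\ b/2-a\}$.

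### 3.3 Theory for Horizons That Grow Too Fast

Let the MDP be weakly communicating. On a critical class $K_i$, with $M$ maximizing only over the actions of $K_i$, define
$$F(x)=PMx-x,\qquad f=-Pv^*,\qquad \sigma(z)^2=\operatorname{Var}_{s'\sim P(\cdot|z)}v^*(s').$$
For $\lambda,\varsigma\ge0$, consider the diffusion
$$dX=(F(X)+\lambda f)\,d\tau+\varsigma\,\sigma\,dB,\qquad X(0)=0. \tag{3}$$
Here $B$ is a standard Brownian motion in $\mathbb R^{K_i}$, and $\sigma$ acts entrywise. By Lemma 4.1, all coordinates of $\mathbb EX$ grow at a common linear rate $\Lambda_i(\lambda,\varsigma)$. Put
$$\beta=\max_i\Lambda_i(0,1),\qquad c_i(\kappa)=\Lambda_i(1,\kappa)-\kappa\beta,\qquad c_i(\infty)=\lim_{\kappa\to\infty}c_i(\kappa).$$
The same lemma shows that this limit exists, and that it is finite exactly when $\Lambda_i(0,1)=\beta$.

**Theorem 3.4.** *Let the MDP be weakly communicating and the schedule admissible. Suppose that $\theta_t=O(t^{-b})$ for some $b>1/2$, that $\sum_t\theta_t\lambda_t=\infty$, and that $\sqrt{\theta_t}/\lambda_t\to\kappa\in[0,\infty]$. Then, almost surely,*
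$$q_t-J^*\ell_t-\beta D_t\ \longrightarrow\ q^\kappa:=\mathsf L\big(c_1(\kappa),\dots,c_m(\kappa)\big).$$

The proof is sketched in Section 4.2 and given in Appendix B. The limit is deterministic and depends on the schedule only through $\kappa$. If $\kappa=0$, then $D_t\to0$, so Theorem 3.1 shows that $q^0=q^*$.

**Example 3.5.** The *wheel* has states $+$ and $-$. At state $\pm$, two identical actions pay $\pm1$ and lead to a uniformly chosen state of the wheel. Add a state $o$ with two actions that pay $0$ and stay at $o$. A third action switches sides at a cost $d>0$. From $\pm$ it pays $\pm1-d$ and leads to $o$. From $o$ it pays $-d$ and leads to a uniform state of the wheel.

The Bellman solutions have $v(\pm)=y_1\pm1$ and $v(o)=y_2$, where $|y_1-y_2|\le d$. The optimal bias has $y_1=y_2=0$.

On the wheel, $f=0$ and $\sigma=1$. The solution of (3) is a common level plus four independent Ornstein–Uhlenbeck processes with limiting variance $\varsigma^2/2$. The level grows at the expected maximum of two of them, so $\Lambda_1=\varsigma/\sqrt{2\pi}$. At $o$ we have $\Lambda_2=0$. Hence $q^\kappa$ has
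$$y_1=0,\qquad y_2=-\min\{\kappa/\sqrt{2\pi},\ d\}.$$
The Bellman residual of the centered iterates vanishes for every $\kappa$. Yet the limiting error in span can be as large as $d$, although $\operatorname{sp}(v^*)=2$.

## 4 Analysis Framework

### 4.1 Framework of Analysis for Theorem 3.1

Let $M_0$ maximize only over actions with $g(s,a)=J^*(s)$. For large $\ell$ and small $\lambda$ we have $M(\ell g+h_\lambda)=\ell J^*+M_0h_\lambda$. The discounted Bellman equation therefore becomes
$$h_\lambda=r-g+(1-\lambda)PM_0h_\lambda. \tag{4}$$
Since $\ell_t-\ell_{t-1}=\theta_t(1-\lambda_t\ell_{t-1})$, admissibility gives $\ell_t\to\infty$. So for large $t$, the vector $y=\ell_{t-1}g+h_{\lambda_t}$ satisfies the exact identity
$$(1-\theta_t)y+\theta_t(r+\alpha_tPMy)=\ell_tg+h_{\lambda_t}. \tag{5}$$

Changing the discount factor thus costs only $O(\lambda_{t-1}-\lambda_t)$, whereas tracking $q^*_{\alpha_t}$ would cost order $1/\lambda_t-1/\lambda_{t-1}$. The noise has two parts. One has size $\sqrt{\theta_t}$ and accumulates over the horizon. The other has size $\ell_t\sqrt{\theta_t}$, but occurs only at transitions that can change the gain, and a potential function prevents it from accumulating.

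### 4.2 Sketch of Analysis for Theorem 3.4

Shift the rewards so that $J^*=0$. The first ingredient concerns the diffusion.

**Lemma 4.1.** *There is a Lipschitz, subadditive, positively homogeneous function $\Lambda_i$ such that (3) satisfies*
$$\|\mathbb EX(n)-n\Lambda_i(\lambda,\varsigma)\|\le C(\lambda+\varsigma),\qquad \operatorname{Var}X(n)(z)\le Cn\varsigma^2$$
*for all integers $n\ge1$ and all $z\in K_i$. In particular, $\Lambda_i(1,\kappa)-\kappa\Lambda_i(0,1)$ is bounded and nonincreasing in $\kappa$.*

The next two results hold under the hypotheses of Theorem 3.4. Let $q^i_t$ denote recursion (2) restricted to $K_i$ and run on the same samples.

**Lemma 4.2.** *Almost surely, $\operatorname{sp}(q_t)$ is bounded and $\operatorname{dist}(q_t,\mathcal Q)\to0$.*

**Proposition 4.3.** *Almost surely, $q_t^i-q^*-\langle\Lambda_i(\lambda,\sqrt\theta)\rangle_t\to0$ on $K_i$.*

Since $q_t\ge q^i_t$ on $K_i$, these results bound the limit from below. For the upper bound we compare with a strict $w\in\mathcal V$. The class that exceeds $w$ the most uses only its own actions, so it follows its restricted recursion. It therefore cannot remain above its own level $c_i(\kappa)$.

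## 5 Extensions

### 5.1 Learning a Policy in Multichain MDPs

Example 3.5 relies on ties. In multichain MDPs the same threshold appears even when the optimal choice is unique, and it affects the gain of the learned policy.

**Theorem 5.1.** *Use a power schedule with $a+b<1$, and let $\pi_t$ be greedy for $q_t$.*

(a) *If $b>2a$, then on every finite MDP, $\mathbb P(J^{\pi_t}=J^*)\to1$.*

(b) *If $b<2a$, there is a three-state MDP with rewards in $[0,1]$ and a state $s$ such that $J^*(s)=1/2$ and $\mathbb P(J^{\pi_t}(s)=0)\to1$.*

### 5.2 Overcoming the Barrier by Extrapolation

Corollary 3.3(c) concerns the last iterate. Richardson extrapolation of (1) gives a faster estimator from a single run, and this estimator needs no centering by the unknown gain.

Fix an integer $k\ge1$ and put $a=1/(2k+4)$. For $2^{n-1}<t\le2^n$, use $\lambda_t=2^{-an}$ and $\theta_t=2^{-(1-2a)n}$, treating $t=1$ like $t=2$. Let $\gamma_0,\dots,\gamma_k$ solve the Vandermonde system
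$$\sum_{i=0}^k\gamma_i2^{aij}=\mathbb 1\{j=0\},\qquad j=-1,0,\dots,k-1 .$$

**Theorem 5.2.** *On every finite MDP, for $T=2^n$,*
$$\mathbb E\Big\|\sum_{i=0}^k\gamma_i\,q_{T/2^i}-q^*\Big\|=O\big(T^{-k/(2k+4)}\sqrt{\log T}\big).$$

Both theorems are proved in Appendix C.

## Conclusions

A single quantity, the accumulated maximization bias $D_t$, decides whether dynamic horizon Q-learning recovers the optimal bias on all MDPs with constant gain. It also limits the last iterate to the rate $T^{-1/5}$. When it does not vanish, noise and discounting together select the Bellman solution. We have not treated asynchronous sampling, or determined whether the logarithmic factor for multichain MDPs is necessary.

## References

Anantharaman, N., Iturriaga, R., Padilla, P., and Sánchez-Morgado, H. (2005). Physical solutions of the Hamilton–Jacobi equation. *Discrete Contin. Dyn. Syst. B*, 5.

Blackwell, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.*, 33.

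Borkar, V. S. and Meyn, S. P. (2000). The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 38.

Borkar, V. S. and Soumyanath, K. (1997). An analog scheme for fixed point computation I: Theory. *IEEE Trans. Circuits Syst. I*, 44.

Bravo, M. and Cominetti, R. (2024). Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM J. Control Optim.* arXiv:2208.04193.

Chen, Z., Chen, Z., Si, N., and Wang, S. (2026). Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301.

Davini, A., Fathi, A., Iturriaga, R., and Zavidovique, M. (2016). Convergence of the solutions of the discounted Hamilton–Jacobi equation. *Invent. Math.*, 206.

Hordijk, A. and Tijms, H. (1975). A modified form of the iterative method of dynamic programming. *Ann. Statist.*, 3.

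Jiao, Y., Woo, J., Li, G., Joshi, G., and Chi, Y. (2026). Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning. arXiv:2601.13642.

Jin, Y., Blanchet, J., Gummadi, R., and Zhou, Z. (2024). Feasible Q-learning for average reward reinforcement learning. *AISTATS*.

Kar, A., Chandak, S., Singh, R., and Bhatnagar, S. (2026). $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676.

Komlós, J., Major, P., and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, 34.

Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Oper. Res.*, 72.

Puterman, M. L. (2014). *Markov Decision Processes*. Wiley.

Schweitzer, P. J. and Federgruen, A. (1978). The functional equations of undiscounted Markov renewal programming. *Math. Oper. Res.*, 3.

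Wan, Y., Yu, H., and Sutton, R. S. (2024). On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262.

Yu, H. and Heidt, I. (2026). Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach. arXiv:2610.10326.

Yu, H., Wan, Y., and Sutton, R. S. (2024). Asynchronous stochastic approximation with applications to average-reward reinforcement learning. arXiv:2409.03915.

Zhang, Y., Huo, D., Chen, Y., and Xie, Q. (2024). Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*.

Zhang, Y. and Xie, Q. (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.

Zurek, M. and Chen, Y. (2026). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

## A Technical Proofs Regarding Section 3.2

Constants may depend on the MDP and the schedule. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$, and we repeatedly use the inequality $\Pi_{k,t}D_k\le D_t$.

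### A.1 Scalar estimates

Fix $u$ so large that, from time $u$ on, both schedules are nonincreasing, $\lambda_t\le1/4$, (5) holds, and $h$ is Lipschitz on $[0,\lambda_u]$. We may also assume that $\ell_t$ is nondecreasing from time $u$ on. Indeed, the inequality $\lambda_t\ell_{t-1}\le1$ holds at arbitrarily late times, and it persists once it holds.

Let $w_{k,t}=\theta_k\prod_{j=k+1}^t(1-\theta_j)$ and $\omega_t=\sum_{k\le t}w_{k,t}^2$. Then $\omega_t=(1-\theta_t)^2\omega_{t-1}+\theta_t^2$. For $c=\min\{1/2,\omega_u/\theta_u\}$, induction gives $\omega_t\ge c\theta_t$ for $t\ge u$.

Set $\nu_u=2$ and $\nu_t=(1-\theta_t/2)\nu_{t-1}+\theta_t^{3/2}$. This is a convex combination of $\nu_{t-1}$ and $2\sqrt{\theta_t}$, so $\nu_t$ decreases to zero and $\nu_{t-1}\ge2\sqrt{\theta_t}$. Consequently,
$$\begin{aligned}
\nu_t^2&\ge(1-\theta_t)^2\nu_{t-1}^2+\theta_t^2,\\
\nu_t&\le(1-\theta_t\lambda_t)\nu_{t-1}+\theta_t(\sqrt{\theta_t}-\nu_{t-1}/4),\\
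\ell_t\nu_t&\le(1-\theta_t\lambda_t)\ell_{t-1}\nu_{t-1}+\theta_t\nu_{t-1}.
\end{aligned}$$
Iterating these three inequalities in turn gives
$$\sqrt{\omega_t}\le\nu_t,\qquad \nu_t+\sum_{k=u+1}^t\theta_k\Pi_{k,t}\nu_{k-1}\le CD_t,\qquad \ell_t\nu_t\le CD_t. \tag{6}$$

### A.2 Proof of Theorem 3.1

After an affine change of rewards, assume that $0\le r\le1$.

**Splitting the noise.** Starting from zero at time $u$, define
$$\begin{aligned}
W^J_t&=(1-\theta_t)W^J_{t-1}+\theta_t\alpha_t\ell_{t-1}(P_t-P)J^*,\\
W'_t&=(1-\theta_t)W'_{t-1}+\theta_t\alpha_t(P_t-P)(Mq_{t-1}-\ell_{t-1}J^*).
\end{aligned}$$
Let $N_t=1+\max_{k<t}\|q_k-\ell_kg\|_{L^2}$. Since $Mg=J^*$, we have $\|Mq_k-\ell_kJ^*\|\le\|q_k-\ell_kg\|$. Orthogonality of martingale increments then gives $\|W_k'\|_{L^2}\le CN_t\nu_k$ for $u\le k\le t$.

By Hoeffding's lemma and (6), every coordinate of $\Pi_{k,t}W^J_k$ is sub-Gaussian with parameter at most $C\Pi_{k,t}\ell_k\nu_k\le CD_t$. Put $m_u=0$ and $m_t=\max_{u\le k<t}\Pi_{k,t}\|W_k^J\|$. Then
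$$\|m_t\|_{L^2}+\|W_t^J\|_{L^2}\le CD_t\sqrt{\log t}.$$
Both terms vanish when $J^*$ is constant.

**A potential.** The process $W^J$ is supported on the set $\mathcal N$ of pairs at which the variance $\operatorname{Var}_P J^*$ of the successor's gain is positive. Let $\phi=C_0(2J^*-(J^*)^2)$. The map $x\mapsto2x-x^2$ increases on $[0,1]$, and $g(s,a)\le J^*(s)$. Hence
$$P\phi(s,a)\le\phi(s)-C_0\operatorname{Var}_PJ^*(s,a).$$
For large $C_0$, the vector $\psi=P\phi\ge0$ therefore satisfies $PM(\psi+\mathbb 1_{\mathcal N})\le\psi$.

**The error recursion.** Let $e_t=|q_t-W^J_t-W'_t-\ell_tg-h_{\lambda_t}|$, taken entrywise. Let $b_t=\|h_{\lambda_t}-h_{\lambda_{t-1}}\|\le C(\lambda_{t-1}-\lambda_t)$. Subtracting (5) from (2) gives
$$e_t\le(1-\theta_t)(e_{t-1}+b_t)+\theta_t\alpha_tPM\big(e_{t-1}+b_t+\|W'_{t-1}\|+\|W^J_{t-1}\|\mathbb 1_{\mathcal N}\big).$$
Note that $m_t=(1-\theta_t\lambda_t)\max\{m_{t-1},\|W^J_{t-1}\|\}$. Induction now gives $e_t\le\bar e_t+m_t\psi$, where
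$$\bar e_u=\|e_u\|,\qquad \bar e_t=(1-\theta_t\lambda_t)(\bar e_{t-1}+b_t)+\theta_t\|W'_{t-1}\|.$$
Put $\Sigma_t=\sum_{k=u+1}^t\Pi_{k-1,t}(\lambda_{k-1}-\lambda_k)\le1$. Using (6), we obtain
$$\|q_t-\ell_tg-h_{\lambda_t}\|_{L^2}\le C(N_t\bar D_t+\Sigma_t). \tag{7}$$
Since $\bar D_t\to0$, eventually $N_{t+1}\le\max\{N_t,\ C+N_t/2\}$. So $N_t$ is bounded. Finally,
$$\Sigma_t+\lambda_t=(1-\theta_t\lambda_t)(\Sigma_{t-1}+\lambda_{t-1})+\theta_t\lambda_t^2,$$
which gives $\Sigma_t+\lambda_t\le CD_t+E_t$. The theorem follows from (7) and $\|h_{\lambda_t}-q^*\|\le C\lambda_t$. ∎

### A.3 Proof of Theorem 3.2

Take the disjoint union of the two-state wheel of Example 3.5 and a deterministic chain $1\to2\to3\to3$. The chain has two identical actions, and its only nonzero reward is $1$ at state $2$. Then $J^*=0$.

**The chain.** Here $q^*(1)=1$, $q_t(3)=q^*(3)=0$ and $q_t(2)\le1$. Thus
$$1-q_t(1)\ge(1-\theta_t)(1-q_{t-1}(1))+\theta_t\lambda_t.$$
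It follows that $1-q_t(1)\ge\min_{k\le t}\lambda_k$, which equals $\lambda_t$ for large $t$.

**The wheel.** Here $q^*=r$. Let $\Delta_t=Mq_t(+)-Mq_t(-)$ and $\Theta_t=\prod_{k\le t}(1-\theta_k)$. All four rows of $P$ agree. So, up to a constant vector, $q_t$ equals $(1-\Theta_t)r+W_t$, where
$$W_t(z)=\tfrac12\sum_{k\le t}w_{k,t}\alpha_k\Delta_{k-1}\varepsilon_k(z)$$
and the $\varepsilon_k(z)$ are independent signs. Therefore $|\Delta_t-2(1-\Theta_t)|\le2\|W_t\|$.

The inequalities of Burkholder and Minkowski give $\|W_t\|_{L^4}\le C\sqrt{\omega_t}\max_{k<t}\|\Delta_k\|_{L^4}$. Since $\omega_t\to0$, the sequence $\Delta_t$ is bounded in $L^4$, and hence $\Delta_t\to2$ in $L^4$.

The gap $\Gamma_t(s)=q_t(s,1)-q_t(s,2)=W_t(s,1)-W_t(s,2)$ thus satisfies, for large $t$,
$$\mathbb E\Gamma_t(s)^4\le C\omega_t^2,\qquad \mathbb E\Gamma_t(s)^2=\tfrac12\sum_kw_{k,t}^2\alpha_k^2\,\mathbb E\Delta_{k-1}^2\ge c\,\omega_t .$$
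The finitely many early terms are harmless, because $w_{k,t}/w_{k_0,t}$ does not depend on $t$ for $k<k_0\le t$ with $k_0$ large. Hölder's inequality now gives $\mathbb E|\Gamma_t(s)|\ge c\sqrt{\omega_t}\ge c'\sqrt{\theta_t}$.

Let $\bar q_t$ be the average of the four entries. Since $PMq_t=\bar q_t+\frac14\sum_s|\Gamma_t(s)|$,
$$\mathbb E\bar q_t=(1-\theta_t\lambda_t)\,\mathbb E\bar q_{t-1}+\tfrac14\theta_t\alpha_t\sum_s\mathbb E|\Gamma_{t-1}(s)| .$$
Hence $\mathbb E\bar q_t\ge cD_t$ for large $t$. The error at state $3$ is zero, so $\operatorname{sp}(q_t-q^*)$ is at least each of $\bar q_t$ and $1-q_t(1)$. ∎

### A.4 Proof of Corollary 3.3

(a) If $D_t\to0$, then $\Pi_{1,t}\to0$. The weights $\theta_k\lambda_k\Pi_{k,t}$ sum to at most one, and each tends to zero, so $E_t\to0$. Now apply Theorems 3.1 and 3.2.

(b) Here $\Pi_{k,t}=(k+1)/(t+1)$, so $E_t=D_t\le\frac54(t+1)^{-1/5}$.

(c) The chain and the wheel each have finite mixing time. By Appendix A.3, either claimed rate would force both $\lambda_t$ and $D_t$ to be $o(t^{-1/5})$. Minimizing over $\theta_t$ gives
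$$D_t=D_{t-1}+\theta_t^{3/2}-\theta_t\lambda_tD_{t-1}\ge D_{t-1}-\tfrac4{27}(\lambda_tD_{t-1})^3 .$$
So $D_t^{-2}\le D_{t-1}^{-2}+\lambda_t^3$ for large $t$. Summing yields $D_t^{-2}=o(t^{2/5})$, a contradiction. ∎

## B Technical Proofs Regarding Theorem 3.4

Throughout this appendix, $J^*=0$.

### B.1 Proof of Lemma 2.1

(a) The optimal $\mu$ and the set $\mathcal V$ are the primal and dual optimal sets of the average-reward linear program. Complementary slackness gives equality on $K$, and strict complementarity gives a strict $v$. On $S_i$, the difference $v-v^*$ is harmonic for an irreducible chain, so it is constant.

(b) The inclusion $Mq\in\mathcal V$ is immediate. If $\pi$ is greedy for $q$, then $Mq-w\le P_\pi(Mq-w)$. The maximizers of $Mq-w$ therefore contain a recurrent class of $\pi$. That class has gain zero, so it lies in some $S_i$.

(c) Let $w$ be the pointwise infimum of $\{v\in\mathcal V:y(v)\ge c\}$. The uniformly random policy reaches each critical state $s'$ in finite expected time. Optional stopping gives $v\ge v(s')-C$ for all $v\in\mathcal V$, so $w$ is finite. Also $w\in\mathcal V$ and $y(w)\ge c$.

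The vector $M(r+Pw)\le w$ belongs to $\mathcal V$ and agrees with $w$ at critical states. By minimality it equals $w$. Take $\mathsf L(c)=r+Pw$. ∎

### B.2 Perturbation bounds and proof of Lemma 4.1

Consider $F(x)=PMx-x$, either on the whole MDP or on one class $K_i$. For a continuous path $w$ with $w(0)=0$, let $X[x,w]$ solve
$$X(\tau)=x+\int_0^\tau F(X)+w(\tau).$$
Put $\operatorname{osc}_j(w)=\sup_{\tau\in[j,j+1]}\|w(\tau)-w(j)\|$.

For any $x,x'$, there is a stochastic matrix $Q$ with $F(x)-F(x')=(Q-I)(x-x')$. So $X[\cdot,w]$ preserves order and commutes with adding constants.

For two solutions $X,X'$, the process $Y=X-X'-(w-w')$ satisfies $\dot Y=(Q-I)Y+e$ with $\|e\|\le2\|w-w'\|$. Hence $\|Y\|$ grows at rate at most $\|e\|$. Restarting at each integer time gives
$$\|X[x,w](\tau)-X[x',w'](\tau)\|\le\|x-x'\|+3\sum_{0\le j<\tau}\operatorname{osc}_j(w-w'). \tag{8}$$

We use the following theorem of Borkar and Soumyanath (1997): if $T$ is nonexpansive in maximum norm and has a fixed point, then every solution of $\dot x=Tx-x$ converges to a fixed point.

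For $T=r+PM$, the distance to $\mathcal Q$ is nonincreasing along the flow. By Dini's theorem, it tends to zero uniformly on sets of bounded span. When $r=0$ there is one critical class, so the fixed points are constant by Lemma 2.1(b). Homogeneity then gives an integer $R_0$ such that
$$\operatorname{sp}X[x,0](\tau)\le\operatorname{sp}(x)/4\qquad(\tau\ge R_0). \tag{9}$$
Combining (8) and (9), for some $\rho\in(0,1)$,
$$\operatorname{sp}X[x,w](\tau)\le C\rho^\tau\operatorname{sp}(x)+C\sum_{0\le j<\tau}\rho^{\tau-j}\operatorname{osc}_j(w). \tag{10}$$

*Proof of Lemma 4.1.* By order preservation and independent increments, $\mathbb E\max X(n)$ is subadditive and $\mathbb E\min X(n)$ is superadditive. By (10), they differ by at most $C(\lambda+\varsigma)$. Fekete's lemma gives $\Lambda_i$ with $\mathbb E\min X(n)\le n\Lambda_i\le\mathbb E\max X(n)$.

Inequality (8) gives the Lipschitz property. It also gives the variance bound, by the Efron–Stein inequality applied to the $n$ unit pieces of $B$.

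Finally, $F$ is positively homogeneous and subadditive. Thus $X[0,\cdot]$ is positively homogeneous, and the difference $Y=X[0,w+w']-X[0,w]-X[0,w']$ satisfies $\dot Y\le(Q-I)Y$, so $Y\le0$. Both properties pass to $\Lambda_i$. ∎

### B.3 Proof of Lemma 4.2

We follow the scaling method of Borkar and Meyn (2000). Put $\tau_t=\sum_{k\le t}\theta_k$ and fix an integer $R\ge R_0$. Cut the iterations into windows $[t_n,t_{n+1}]$ whose $\tau$-length lies in $[R,R+1]$.

Since $\operatorname{sp}(q_t)\le\operatorname{sp}(q_{t-1})+\theta_t\operatorname{sp}(r)$, all spans in window $n$ are at most
$$H_n=1+\operatorname{sp}(q_{t_n})+(R+1)\operatorname{sp}(r).$$
Divide each noise term $\theta_t\alpha_t(P_t-P)Mq_{t-1}$ by the $H_n$ of its window. The resulting martingale has increments bounded by $\theta_t$, so it converges almost surely. The discount term $\lambda_tPMq_{t-1}$ has span at most $\lambda_tH_n$.

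By Gronwall's inequality, throughout window $n$ the iterates stay within span distance $o(H_n)$ of the solution of $\dot x=r+F(x)$ started at $q_{t_n}$. Then (8) and (9) give $\operatorname{sp}(q_{t_{n+1}})\le\frac12\operatorname{sp}(q_{t_n})+C_R$ for large $n$. So the spans are bounded, and the tracking error is $o(1)$. Letting $R\to\infty$ and using the uniform attraction to $\mathcal Q$ proves the second claim. ∎

### B.4 Proof of Proposition 4.3

We work on $K_i$ and drop the index $i$. Bounds written with $O(\cdot)$ hold almost surely, with constants that may be random.

**Step 1: removing the discount from the level.** Let $x_t=q^i_t-q^*$. Lemma 4.2, applied to $K_i$, gives $\operatorname{sp}(x_t)\to0$. Fix $z_0\in K_i$ and put
$$U_t=x_t+\sum_{k\le t}\theta_k\lambda_kx_{k-1}(z_0).$$
On $K_i$ we have $q^*(s,a)=v^*(s)$, so (2) becomes
$$U_t-U_{t-1}=\theta_t\big[F(U_{t-1})+\lambda_tf+\xi_t+\zeta_t+e_t\big],$$
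where
$$\xi_t=(P_t-P)v^*,\qquad \zeta_t=\alpha_t(P_t-P)Mx_{t-1}-\lambda_t\xi_t,\qquad e_t=\lambda_t\big(x_{t-1}(z_0)-PMx_{t-1}\big).$$
The $\xi_t$ are i.i.d. and bounded, with independent coordinates. The $\zeta_t$ are martingale differences. Moreover, $\|\zeta_t\|\le\operatorname{sp}(U_{t-1})+C\lambda_t$ and $\|e_t\|\le\lambda_t\operatorname{sp}(U_{t-1})$.

Interpolate $U$ linearly between the times $\tau_t$, and define $w$ by $U=X[U_0,w]$. On $[\tau_{t-1},\tau_t)$, put $\lambda(\tau)=\lambda_t$ and $\varsigma(\tau)=\sqrt{\theta_t}$. On this interval,
$$\dot w=\lambda_tf+\xi_t+\zeta_t+e_t+O(\theta_t).$$

**Step 2: Brownian approximation.** We may assume $b<1$. Choose $p$ with $1/2<p<b/(2-2b)$. Since $\tau_t=O(t^{1-b})$, we have $t^{-b}\log t=O(\tau_t^{-2p})$. Put $\epsilon(\tau)=\lambda(\tau)+\tau^{-p}$ for $\tau\ge1$.

The squared learning rates of the steps meeting $[j,j+1]$ sum to $O(j^{-2p}/\log j)$. Consider martingale differences whose predictable bounds on these steps are $O(u_j)$, with $u_j$ deterministic. Their integral oscillates by $O(u_jj^{-p})$ on $[j,j+1]$. To see this, discard the differences whose bound exceeds $Lu_j$, apply the maximal Azuma–Hoeffding inequality and Borel–Cantelli, and take the union over integers $L$.

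A first application gives $\operatorname{osc}_j(w)=O(\epsilon(j))$. By (10),
$$\sup_{[j-1,j+1]}\operatorname{sp}U=O(\epsilon(j)+a_j),\qquad a_j=\sum_{k=1}^j\rho^{j-k}|\epsilon(k)-\epsilon(j)|. \tag{11}$$
Here $\sum_ja_j<\infty$, because $\epsilon$ has bounded variation.

We next use the theorem of Komlós, Major and Tusnády (1976): on an enlarged probability space, the partial sums of bounded, centered i.i.d. variables differ almost surely by $O(\log t)$ from a Brownian motion with the same variance. Applying it to each coordinate gives
$$\sum_{k\le t}\xi_k=\sigma\tilde B(t)+O(\log t).$$
Map $[t-1,t]$ linearly onto $[\tau_{t-1},\tau_t]$ and set $dB=\sqrt{\theta_t}\,d\tilde B$ there. Then $B$ is a standard Brownian motion in $\tau$. Summation by parts, using the monotonicity of $\theta$, shows that $\int\xi\,d\tau-\int\varsigma\sigma\,dB$ oscillates by $O(t^{-b}\log t)$ after step $t$.

Define $d\hat w=\lambda f\,d\tau+\varsigma\sigma\,dB$. Use (11) to bound $e_t$, and apply the martingale estimate again to $\zeta_t$. This gives
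$$\operatorname{osc}_j(w-\hat w)=O(\epsilon(j)^2+a_j). \tag{12}$$

**Step 3: freezing the coefficients.** Choose $\delta\in(0,1)$ with $p(2-\delta)>1$. Starting from a large integer $n_1$, define blocks $I_k=[n_k,n_{k+1}]$ by
$$\epsilon_k=\epsilon(n_k),\qquad R_k=\lceil\epsilon_k^{\delta-1}\rceil,\qquad n_{k+1}=n_k+R_k.$$
For any nonincreasing $\varphi$ with $0<\varphi\le C\epsilon$,
$$\sum_kR_k\big(\varphi(n_k)-\varphi(n_{k+1})\big)\le C\int_0^{\varphi(n_1)}x^{\delta-1}dx<\infty. \tag{13}$$

Run (3) for time $R_k$ with parameters $\lambda(n_k),\varsigma(n_k)$, using the increments of $B$ on $I_k$. Let $Y_k$ be the final $z_0$-coordinate. Freezing the coefficients changes the driving path $\hat w$. By Doob's inequality and (13), the oscillations of this change have finite expected sum over all blocks. So (8), (11) and (12) give
$$U(n_{k+1})(z_0)-U(n_k)(z_0)=Y_k+O(\epsilon_k)+\text{(summable terms)}.$$

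The $Y_k$ are independent. By Lemma 4.1 and (13),
$$\mathbb EY_k=\int_{I_k}\Lambda(\lambda,\varsigma)+O(\epsilon_k)+\text{(summable terms)},\qquad \sum_k\operatorname{Var}Y_k\le C+C\sum_t\theta_t^2<\infty .$$
Hence $\sum_k(Y_k-\mathbb EY_k)$ converges almost surely. Using (13) once more, and the choice of $\delta$,
$$\epsilon_k\le R_k\epsilon_k^{2-\delta}\le2\int_{I_k}\lambda^{2-\delta}+\text{(summable terms)}.$$
Within one block, $U$ and $\int\Lambda$ move by $O(\operatorname{sp}U(n_k)+R_k\epsilon_k)$, which tends to zero.

Put $Z_t=U_t(z_0)-\sum_{k\le t}\theta_k\Lambda(\lambda_k,\sqrt{\theta_k})$. We have shown that, as $u\to\infty$ and uniformly in $t\ge u$,
$$|Z_t-Z_u|\le o(1)\Big(1+\sum_{k=u+1}^t\theta_k\lambda_k\Big). \tag{14}$$

**Step 4: restoring the discount.** The quantity $\eta_t=x_t(z_0)-\langle\Lambda(\lambda,\sqrt\theta)\rangle_t$ satisfies $\eta_t=(1-\theta_t\lambda_t)\eta_{t-1}+Z_t-Z_{t-1}$. Summation by parts gives
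$$\eta_t=\Pi_{u,t}(\eta_u+Z_t-Z_u)+\sum_{j=u+1}^t\theta_j\lambda_j\Pi_{j,t}(Z_t-Z_{j-1}).$$
Apply (14) and the bound $\Pi_{j,t}\le\exp(-\sum_{j<k\le t}\theta_k\lambda_k)$. The first term vanishes as $t\to\infty$. The second is at most $o(1)\int_0^\infty(2+x)e^{1-x}dx$ in absolute value, which vanishes as $u\to\infty$. So $\eta_t\to0$. Since $\operatorname{sp}(x_t)\to0$, the proposition follows. ∎

### B.5 Proof of Theorem 3.4

Put $x_t=q_t-\beta D_t$ and $c=c(\kappa)$. By Lemma 4.2, there are $\hat q_t\in\mathcal Q$ with $\|x_t-\hat q_t\|\to0$. Fix $z_i\in K_i$ and let
$$y_{t,i}=x_t(z_i)-q^*(z_i)=y_i(M\hat q_t)+o(1),\qquad G_{t,i}=\big\langle\lambda\,c_i(\sqrt\theta/\lambda)\big\rangle_t .$$
Since $\sum_t\theta_t\lambda_t=\infty$, we have $G_{t,i}\to c_i$. Proposition 4.3 and the homogeneity of $\Lambda_i$ give
$$q_t-q_t^i=y_{t,i}-G_{t,i}+o(1)\quad\text{on }K_i. \tag{15}$$

**Lower bound.** Restricting the actions can only lower the iterates, so $q_t\ge q_t^i$ on $K_i$. Thus $\liminf_t y_{t,i}\ge c_i$ for each $i$. The minimality of $\mathsf L(c)$ gives $x_t\ge q^\kappa-o(1)$.

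**Upper bound.** Fix a strict $w\in\mathcal V$ with $y_i(w)>c_i$ for all $i$. Choose $\delta>0$ such that its slack outside $K$ is at least $3\delta$. Put $d_{t,i}=y_{t,i}-y_i(w)$ and $d_t=\max_id_{t,i}$. Call class $i$ *isolated* at time $t$ if, at each state of $S_i$, the maximum of $q_t$ is attained in $K_i$. We establish three facts.

*(i) For large $t$, every class with $d_{t,i}\ge d_t-2\delta$ is isolated.* Lemma 2.1(b) gives $M\hat q_t\le w+d_t+o(1)$. Let $s\in S_i$. An action outside $K$ has
$$x_t(s,a)=(r+PM\hat q_t)(s,a)+o(1)\le w(s)+d_t-3\delta+o(1),$$
whereas an action in $K_i$ has $x_t(s,a)=w(s)+d_{t,i}+o(1)$.

*(ii) If class $i$ is isolated at times $u,\dots,t-1$, then $d_{t,i}\le\Pi_{u,t}d_{u,i}+o(1)$ as $u\to\infty$, uniformly in $t$.* During these steps, $q$ and $q^i$ follow the same monotone recursion on $K_i$. So $q_t-q^i_t\le\Pi_{u,t}\max_{K_i}(q_u-q^i_u)$. For large $u$ we also have $G_{t,i}-\Pi_{u,t}G_{u,i}\le(1-\Pi_{u,t})y_i(w)$. Now apply (15).

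*(iii) If class $i$ is isolated at all times strictly between $u$ and $t$, then $d_{t,i}\le d_{u,i}^++o(1)$.* Since spans are bounded, every single step satisfies $d_{u+1,i}=(1-\theta_{u+1}\lambda_{u+1})d_{u,i}+O(\theta_{u+1})$. Apply (ii) from time $u+1$.

We first show that $d_t$ is bounded above. Take $u$ large, and suppose that $t>u$ is the first time with $d_t>d_u^++2\delta$. Let $i$ attain this maximum, and let $u'\in[u,t)$ be the last time with $d_{u',i}\le d_u^+$. By (i), class $i$ is isolated strictly between $u'$ and $t$. This contradicts (iii).

Now suppose that $d=\limsup_t d_t>0$. Choose $i$ with $\limsup_t d_{t,i}=d$, and put $\eta=\min\{\delta,d/2\}$. By (i), class $i$ is isolated at every late time with $d_{t,i}>d-\eta$. By (iii), $d_{t,i}$ crosses from below $d-\eta$ to above $d-\eta/2$ only finitely often. So class $i$ is eventually always isolated. Letting $t\to\infty$ and then $u\to\infty$ in (ii) gives $d\le0$, a contradiction.

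Therefore $\limsup_t d_t\le0$, and Lemma 2.1(b) gives $x_t\le r+Pw+o(1)$. Finally, take $w=(1-\varepsilon)Mq^\kappa+\varepsilon w_0$, where $w_0$ is strict and has been shifted so that $w_0>Mq^\kappa$. Letting $\varepsilon\downarrow0$ gives $x_t\le q^\kappa+o(1)$. ∎

## C Technical Proofs Regarding Section 5

### C.1 Proof of Theorem 5.1

(a) By Theorem 3.1, $q_t-\ell_tg\to q^*$ in probability, and we know that $\ell_t\to\infty$. With probability tending to one, $\pi=\pi_t$ therefore maximizes $g$ at each state, and maximizes $q^*$ among the actions that do so. Letting $\lambda\to0$ in (4), the vector $v=M_0q^*$ then satisfies
$$P_\pi J^*=J^*,\qquad v=r_\pi-J^*+P_\pi v.$$
Summing along a trajectory gives $J^\pi=J^*$.

(b) Take two absorbing states with rewards $1$ and $0$, and a third state $s$ with two actions. *Waiting* pays $0$ and stays at $s$. *Leaving* pays $1/2$ and moves to a uniformly chosen absorbing state.

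The absorbing states have values $\ell_t$ and $0$. Write the values of leaving and waiting as $\ell_t/2+W_t$ and $\ell_t/2+Y_t$. With independent signs $\varepsilon_t$,
$$\begin{aligned}
W_t&=(1-\theta_t)W_{t-1}+\tfrac12\theta_t\alpha_t\ell_{t-1}\varepsilon_t,\\
Y_t&=(1-\theta_t)Y_{t-1}+\theta_t\big(\alpha_t\max\{Y_{t-1},W_{t-1}\}-\tfrac12\big).
\end{aligned}$$
Here $\kappa_t=\sqrt{\theta_t}/\lambda_t$ increases to infinity. Since $a+b<1$, we have $\ell_t\sim1/\lambda_t$ and $\mathbb EW_t^2\sim\kappa_t^2/8$. Bounding the maximum below by $W_{t-1}$ gives $\mathbb EY_t^-\le C\kappa_t$.

Fix $R,L>0$, and let $u$ be the last index with $\tau_t-\tau_u\ge R$. Then $u/t\to1$. By the Lindeberg and Donsker theorems, $W/\kappa_t$ on this window converges in law, on the $\tau$-scale, to the stationary solution of $dV=-V\,d\tau+\frac12dB$ on $[0,R]$.

Outside an event of probability $C/L$, we have $Y_u\ge-L\kappa_t$. The recursion for $Y$ is monotone, so $Y$ then dominates the solution restarted from $-L\kappa_t$. By Gronwall's inequality, that solution divided by $\kappa_t$ converges, jointly with $W/\kappa_t$, to the solution of
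$$\dot y=(V-y)^+,\qquad y(0)=-L.$$
Hence
$$\liminf_t\mathbb P(Y_t>W_t)\ge\mathbb P\big(y(R)>V(R)\big)-C/L.$$

The function $y$ is nondecreasing. It is almost surely unbounded, because ergodicity gives $\int_0^\infty(V-c)^+d\tau=\infty$ for every $c$. Letting $R\to\infty$ and then $L\to\infty$ shows that waiting is greedy with probability tending to one. Its gain is zero. ∎

### C.2 Proof of Theorem 5.2

On epoch $n$ the parameters are constant, $\sqrt\theta/\lambda=\lambda^k$, and $\Pi_{2^{n-1},2^n}\le\exp(-2^{an-1})$. At $T=2^n$, the three quantities $\Sigma_T$, $|\ell_T-1/\lambda_T|$ and $|D_T-\lambda_T^k|$ are therefore smaller than any power of $1/T$.

Within an epoch, $D_t$ stays between its initial value and $\lambda^k$. So $\bar D_t\to0$, and (7) applies with $N_t$ bounded. Together with (1), it gives
$$\mathbb E\Big\|q_T-\frac g{\lambda_T}-q^*-\sum_{j=1}^{k-1}\lambda_T^jq^{(j)}\Big\|=O\big(\lambda_T^k\sqrt{\log T}\big).$$
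Apply this at the times $T/2^i$, where the discount rate is $2^{ai}\lambda_T$. The weights $\gamma_i$ cancel every term of the expansion except $q^*$, and $\lambda_T^k=T^{-k/(2k+4)}$. ∎
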